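# Nonlinear monotone equations can be unboundedly harder than linear systems with the same numerical range enclosure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modulus-based projection methods solve the horizontal linear complementarity problem by treating it as a general monotone equation. We ask whether general monotone equations can be solved as fast as linear ones. Let the numerical ranges of all Jacobians lie in a compact convex subset $\Omega$ of the open right half-plane, and let $1/T$ be the value of its Green function at the origin. For linear equations, $k$ evaluations are known to give relative error at most $3e^{-k/T}$. We construct sets $\Omega$ with $T\to\infty$ for which this rate is out of reach in the nonlinear case. For every $k$, in sufficiently high dimension, every deterministic or randomized method has relative error at least $\frac12\exp(-k/(T(\log T)^{c_0}))$ on some smooth equation, with probability at least $1/2$. Here $c_0>0$ is an absolute constant. Hence no dimension-free method matches the linear complexity within a universal constant factor.

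**Keywords:** monotone system; derivative-free method; numerical range; Green function; oracle complexity

**Mathematics Subject Classification:** 47H05, 65H10, 65Y20, 90C33

## 1. Introduction

We consider the system of equations

$$F(z)=0,\qquad W(F'(z))\subset\Omega\quad\text{for almost every } z\in\mathbb R^d,\tag{1.1}$$

where $F:\mathbb R^d\to\mathbb R^d$ is Lipschitz continuous and $W(J)=\{f^*Jf: f\in\mathbb C^d,\ \|f\|=1\}$ is the numerical range. The set $\Omega$ is an *enclosure*: a compact convex subset of the open right half-plane, symmetric about the real axis and containing more than one point. We write $\mathcal F(\Omega)$ for this class of mappings. Each of them is strongly monotone and has a unique zero $z^*$.

One source of such systems is the horizontal linear complementarity problem (HLCP) $Ax-By=q$, $x,y\geqslant0$, $x^Ty=0$. Starting from its modulus form [1], Lin, Zhang and Xie [2] obtain a mapping whose Jacobians have numerical ranges in $2W((B-A)^{-1}A)+[0,2]$. Their assumption places this set in the closed right half-plane. They then apply a spectral gradient projection method, in the line of [3–5], whose analysis uses only monotonicity and Lipschitz continuity. Wang and Xia [6] recently proved rates for a related method. Spectral and conjugate gradient directions are borrowed from linear solvers, so a basic question for this approach is whether the speed of linear solvers can be retained.

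For linear equations that speed is well understood. Let $g_\Omega$ be the Green function of $\mathbb C\setminus\Omega$ with pole at infinity, and put $T=T(\Omega)=1/g_\Omega(0)$. By Beckermann's estimate [7], there is a real polynomial $p_k$ of degree at most $k$, depending only on $\Omega$, such that $p_k(0)=1$ and $\|p_k(J)\|\leqslant3e^{-k/T}$ whenever $W(J)\subset\Omega$. Thus, for affine $F\in\mathcal F(\Omega)$, $k$ evaluations give

$$\|z^k-z^*\|\leqslant3e^{-k/T}\|z^0-z^*\|.\tag{1.2}$$

Green functions also underlie the recent complexity results for linear problems in [8, 9].

In the classical nonlinear cases, only a constant factor is lost. For $\Omega=[\mu,L]$, problem (1.1) is smooth strongly convex minimization. Its optimal convergence factor is $1-\sqrt{\mu/L}$ [10, 11], which costs asymptotically twice as many evaluations as (1.2). For $\Omega=\{\operatorname{Re}\lambda\geqslant\mu,\ |\lambda|\leqslant L\}$, the extragradient method has the optimal order $L/\mu$ [12, 13]. Azizian et al. [13] proposed to classify problems by such spectral shapes and obtained accelerated rates locally. Lee, Ryu and Yun [14] obtained global acceleration from separate oracles for a gradient part and a monotone remainder. These results suggest that linear equations are always the hardest members of $\mathcal F(\Omega)$, up to a universal constant.

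We prove that this is false. Theorem 4.2 gives enclosures with $T\to\infty$ such that, in sufficiently high dimension, every method using $k$ evaluations satisfies

$$\|z^k-z^*\|\geqslant\frac12\exp\Big(-\frac{k}{T(\log T)^{c_0}}\Big)\|z^0-z^*\|\tag{1.3}$$

on some $C^\infty$ mapping in $\mathcal F(\Omega)$, with probability at least $1/2$. The same enclosure works for every $k$, so the gap concerns the worst-case rate itself. The largest earlier gap for these classes that we know of is the factor two of Drori and Taylor [10]. The theorem concerns the whole class $\mathcal F(\Omega)$; it does not assert that HLCP mappings are hard.

The idea is as follows. Linear lower bounds use operators that reveal one new coordinate per evaluation. For such an operator, the phase and modulus of the symbol are tied together, as in Bode's relation [15]. We construct a nonlinear perturbation that lowers the phase without the corresponding change of modulus, by predicting high-frequency components from low-frequency ones. The phase reduction fails only in directions with a large low-frequency component. These directions have small Rayleigh quotients, and a convex set may subtend a larger angle near the origin.

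Chains and random rotations are standard in lower bounds [16–18]. We also use Robinson's normal map [19] and an oscillation estimate in the spirit of Fefferman, Kenig and Pipher [20].

Section 2 establishes the nonlinear perturbation. Section 3 builds a monotone system from it, and Section 4 proves (1.3). Section 5 contains the conclusions.

## 2. The establishment of an auxiliary operator

From now on $q$ is a sufficiently large integer, and

$$Q=4q^2,\qquad Q\leqslant N\leqslant e^Q,\qquad \sigma=e^{-N/20}.$$

The letters $c,C$ denote positive absolute constants, and $K_0$ denotes a quantity bounded by a fixed power of $Q$. Their values may change from line to line.

Inner products are linear in the first argument, the Fourier transform is unitary, and $\operatorname{av}_I$ is the average over $I$. "Homogeneous" means positively homogeneous. Derivatives on $\mathbb C^m$ are real derivatives, and gradients refer to $X\cdot X'=\operatorname{Re}\langle X,X'\rangle$. We write

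$$\mathcal L\varphi[X]=\varphi''[X,X]+\varphi''[iX,iX].$$

**Definition 2.1.** Denote the coordinates of $\mathbb C^{q+2}$ by $(u_1,\dots,u_q,U,Z)$. The curve $\Gamma:\mathbb R\to\mathbb C^{q+2}$ is given by

$$U=(1-it)^{-2},\qquad Z=(1-iQt)U,\qquad u_m=\frac{U}{1+im-iQt}.$$

**Theorem 2.1.** *There is a function $\varphi:\mathbb C^{q+2}\to[0,\infty)$, homogeneous of degree two and with $K_0$-Lipschitz gradient, that vanishes on $\Gamma$ and satisfies, almost everywhere,*

$$\mathcal L\varphi[X]\geqslant\max\{0,\mathcal H(X)\},\qquad \mathcal H(X)=\frac1q\sum_{m=1}^q|X_{u_m}|^2-\frac Cq\big(q^2|X_U|^2+|X_Z|^2\big).\tag{2.1}$$

*Proof.* On $\mathbb C^3$, use coordinates $(u,U,Z)$ and put $v=(u,U)$. Let $\mathcal C$ be the convex cone $\{|v|\leqslant2\operatorname{Re}Z\}$. Let $\chi_0$ be smooth, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty]$. Set

$$\varphi_0=\big|u-\chi_0(|v|/|Z|)\,U^2/Z\big|^2+C_0\operatorname{dist}(\cdot,\mathcal C)^2.$$

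The first term is smooth off the origin and homogeneous of degree two. The second is convex with Lipschitz gradient. Hence $\nabla\varphi_0$ is Lipschitz. There are three regions.

- If $|v|<3|Z|$, then $u-U^2/Z$ is holomorphic, so $\mathcal L\varphi_0[X]\geqslant4|X_u-2(U/Z)X_U+(U/Z)^2X_Z|^2$.
- If $|v|>4|Z|$, then $\mathcal L\varphi_0[X]\geqslant4|X_u|^2$.
- If $3|Z|\leqslant|v|\leqslant4|Z|$ and $Z\ne0$, the distance to $\mathcal C$ is $\varrho/\sqrt5$, where $\varrho=|v|-2\operatorname{Re}Z\geqslant|v|/3$. The form
$$\mathcal L(\varrho^2)[X]\geqslant2(D\varrho[X])^2+2(D\varrho[iX])^2+\tfrac23|X_v|^2$$
is positive definite. By homogeneity and compactness, a large $C_0$ gives $\mathcal L\varphi_0[X]\geqslant|X|^2$ here.

Consequently $\mathcal L\varphi_0\geqslant0$, and

$$\mathcal L\varphi_0[X]\geqslant|X_u|^2-C\min\{1,|U/Z|^2\}(|X_U|^2+|X_Z|^2).$$

Put $Z_m=Z+imU$ and $\varphi=q^{-1}\sum_m\varphi_0(u_m,U,Z_m)$. Since $\sum_m\min\{1,|Z/U+im|^{-2}\}\leqslant C$, we obtain (2.1).

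On $\Gamma$ we have $u_mZ_m=U^2$ and $|u_m|\leqslant|U|=(1+t^2)^{-1}$. Since $2m|t|\leqslant Qt^2+1/4$,

$$(1+t^2)^2\operatorname{Re}Z_m=1-t^2+2t(Qt-m)\geqslant\tfrac34(1+t^2).$$

Thus $(u_m,U,Z_m)\in\mathcal C$, and every summand of $\varphi$ vanishes. □

**Definition 2.2.** Let $d\nu(a)=\sqrt{N/(2\pi)}\,e^{-N(a-9/10)^2/2}\,da$ on $[4/5,19/20]$. Put

$$\kappa(r)=\int\frac{r^{-a}}{\Gamma_{\!E}(1-a)}\,d\nu(a)\quad(r>0),\qquad \kappa(r)=0\quad(r\leqslant0),$$

where $\Gamma_{\!E}$ is Euler's gamma function. A function $y$ is *admissible* if

$$y(t)=\int_t^\infty\kappa(r-t)w(r)\,dr,\qquad e^{-2N}\leqslant e^{\sigma r}w(r)\leqslant e^{2N}.$$

For a positive function $y$ and an interval $I$, let $o_y(I)=\inf_{m>0}\operatorname{av}_I|y/m-1|\leqslant1$.

Admissible functions are positive and continuous, and they form a convex set. On $(0,\infty)$ the kernel $\kappa$ decreases, while $r^{19/20}\kappa(r)$ increases. Also $\int_0^\delta\kappa\leqslant20\delta\kappa(\delta)$.

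**Theorem 2.2.** *Let $y$ be admissible.*

(i) *The integral of $y$ over a bounded interval is at most $C$ times its integral over the left third.*

(ii) *For $f\in L^2(\mathbb R)$, with $I=[a,a+\lambda]$,*

$$\int_0^{1/\sigma}\!\!\int_{\mathbb R}o_y(I)\,(\operatorname{av}_I|f|)^2\,da\,\frac{d\lambda}\lambda\leqslant C\log N\,\|f\|^2.\tag{2.2}$$

*Proof.* (i) It suffices to treat $t\mapsto\kappa(r-t)$ on $[0,3\lambda]$. For $r\leqslant\lambda$, the two integrals coincide. For $\lambda<r\leqslant6\lambda$, both are comparable with $\lambda\kappa(6\lambda)$. For $r>6\lambda$, the integrand varies by a factor of at most two.

(ii) Let $J=[t_0,t_0+L]$ with $L\leqslant4/\sigma$, and let $0<\delta\leqslant L/2$. We first show that

$$\int_J\frac{|y(t+\delta)-y(t)|}{y(t)}\,dt\leqslant CNL(\delta/L)^{1/20}.\tag{2.3}$$

Put $t_1=t_0+2L$ and

$$S(r)=\min_{[t_0,t_1]}y+\kappa(2L)\int_r^{t_1}w.$$

Then $S(r)\leqslant2y(t)$ for $t_0\leqslant t\leqslant r\leqslant t_1$. Admissibility gives $S(t_0)/S(t_1)\leqslant e^{5N}$. The part of $w$ on $[t_0,t_1]$ therefore contributes to (2.3) at most

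$$2\|\kappa-\kappa(\cdot-\delta)\|_1\int_{t_0}^{t_1}\frac wS\leqslant\frac{CN\delta\kappa(\delta)}{\kappa(2L)}\leqslant CNL(\delta/L)^{1/20}.$$

For $r>t_1$ and $t\in J$, we have $|\kappa(r-t-\delta)-\kappa(r-t)|\leqslant(2\delta/L)\kappa(r-t)$. The remaining part thus contributes at most $2\delta$, and (2.3) follows.

In the definition of $o_y([a,a+\lambda])$, take $m=y(t)$ and average over $t\in[a-\lambda,a]$. Together with (2.3) and $o_y\leqslant1$, this gives, for $|J_0|\leqslant2/\sigma$,

$$\iint_{I\subset J_0}o_y(I)\,da\,\frac{d\lambda}\lambda\leqslant C|J_0|\int_0^1\min\{1,Nx^{1/20}\}\frac{dx}x\leqslant C|J_0|\log N.$$

With the restriction $\lambda\leqslant1/\sigma$, a covering argument gives the same bound for longer $J_0$.

Now (2.2) is Carleson's embedding theorem [21, Chapter II]. Indeed, an interval with $\operatorname{av}_I|f|>s$ lies in a component of the set where the uncentered maximal function exceeds $s$. Apply the last bound to these components, integrate against $2s\,ds$, and use the $L^2$ maximal inequality. □

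The next theorem is the main ingredient.

**Theorem 2.3.** *There are an absolute constant $p\geqslant1$ and a real mapping $\mathcal N$ on positive continuous functions, homogeneous of degree one, with the following properties. The value $\mathcal N(y)(t)$ is a $C^1$ function of the restriction of $y$ to $[t-1/\sigma,t+1/\sigma]$, locally uniformly in $t$. Writing $E_y$ for the complexified derivative at an admissible $y$, we have:*

(i) $|\mathcal N(y)(t)|\leqslant Q^pN\sup_{r\geqslant t}y(r)$;

(ii) $\mathcal N(e^{-\sigma\cdot})=\gamma e^{-\sigma\cdot}$, *where* $|\gamma|\leqslant Q^p$;

(iii) $\|E_y\|_{L^2\to L^2}\leqslant Q^p$;

(iv) *if $\xi\in L^2$, $\hat\xi$ vanishes on $(-\infty,0)$, and $e^{-N/30}\leqslant\omega_1\leqslant Q$, then*

$$\operatorname{Im}\langle E_y\xi,\xi\rangle\geqslant-\frac{\|\xi\|^2}Q+\max\Big\{0,\int_0^\infty\big(c\,\mathbf 1_{[\omega_1/Q,\omega_1]}-CQ^{3/2}e^{-Q\omega/\omega_1}\big)|\hat\xi|^2d\omega\Big\}.$$

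*Proof.* We use parameters $R\geqslant1$ and $0<\eta\leqslant1$, chosen at the end. Quantities $K_1$ and $K_2$ are bounded by fixed powers of $QR$ and $QR/\eta$, respectively.

*A closed two-form.* Let $\chi_1:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-1/2,1/2]$. Put $\Gamma_R(t)=\chi_1(t/R)\Gamma(t)$. Since $\varphi$ is nonnegative and homogeneous, $\nabla\varphi=0$ on $\Gamma_R$.

Let $\mathsf g$ be a standard Gaussian vector in $\mathbb C^{q+2}$, and let $e_U$ be the coordinate vector of $U$. For $\rho>0$ and $Y\in\mathbb C^{q+2}$, define

$$\beta(\rho,Y)=i\,\mathbb E\big[\nabla\varphi(Y+\rho\mathsf g)-\nabla\varphi(\rho\mathsf g)\big]-i\tau Y_Ue_U.$$

The real number $\tau$ is chosen so that

$$\int\beta(\eta,\Gamma_R)\cdot\Gamma_R'\,dt=0.\tag{2.4}$$

The expectation contributes at most $K_0\eta$ to this integral. The coefficient of $-\tau$ is $\int2\chi_1(t/R)^2(1+t^2)^{-3}dt\geqslant c$. Hence $|\tau|\leqslant K_0\eta$.

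The mapping $\beta$ is smooth and homogeneous of degree one, and $\beta(\rho,0)=0$. We bound its first derivative using $|\varphi''|\leqslant K_0$ and let further derivatives fall on the Gaussian density. This gives

$$|D^j\beta|\leqslant K_0\rho^{1-j}\quad(j=1,2,3),\qquad|\partial_\rho\beta|\leqslant K_0\min\{1,|Y|/\rho\}.\tag{2.5}$$

Let $\varpi$ be the exterior derivative of $\beta\cdot dY$. At $\mathbf Y=(\rho,Y)$, for vectors $\mathbf X_j=(\rho_j,X_j)$,

$$\varpi_{\mathbf Y}(\mathbf X_1,\mathbf X_2)=D\beta(\mathbf Y)[\mathbf X_1]\cdot X_2-D\beta(\mathbf Y)[\mathbf X_2]\cdot X_1.$$

*The operator at one scale.* For a real function $f$ on $I_0=[-2R,R]$, put

$$P_f(r)=\int_{-2R}^rf\Psi\,dt,\qquad\Psi=\big(\eta R^{-1}\mathbf 1_{[-2R,-R]},\ \Gamma_R'\big).$$

For $r\geqslant-R$, the first component of $P_f(r)$ is the constant $\eta\operatorname{av}_{[-2R,-R]}f$. For positive $y$ and $t\in I_0$, define

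$$\mathcal N_0(y)(t)=\int_{\max\{t,-R\}}^R\varpi_{P_y(r)}(\Psi(t),\Psi(r))\,y(r)\,dr,\tag{2.6}$$

and extend it by zero. Then $\langle\mathcal N_0(y),f\rangle=\int_{-R}^R\varpi_{P_y}(P_f,P_y')\,dr$. Its derivative in the direction $e$ is

$$B_y(e,f)=\int_{-R}^R\big\{\varpi_{P_y}(P_f,P_e')+D\varpi_{P_y}[P_e](P_f,P_y')\big\}\,dr.$$

Since $\varpi$ is closed, the integrand of $B_y(f_2,f_1)-B_y(f_1,f_2)$ is the derivative of $\varpi_{P_y}(P_{f_1},P_{f_2})$. At $r=-R$ the two arguments are parallel. Therefore

$$B_y(f_2,f_1)-B_y(f_1,f_2)=\varpi_{P_y(R)}(P_{f_1}(R),P_{f_2}(R)).\tag{2.7}$$

Along any path, Euler's identity gives $\varpi_{\mathbf Y}(\mathbf Y,\mathbf Y')=2\beta\cdot Y'-(\beta\cdot Y)'$. By homogeneity and (2.4),

$$B_1(1,1)=\langle\mathcal N_0(1),1\rangle=0.\tag{2.8}$$

Suppose that $y$ satisfies the conclusion of Theorem 2.2(i) on $I_0$. Then (2.5) implies

$$\begin{aligned}
|B_y(e,f)|&\leqslant K_2\|e\|_1\sup|P_f|,\\
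|B_y(e,f)-B_1(e,f)|&\leqslant K_2\,o_y(I_0)\|e\|_1\|f\|_1,\\
|\partial_\rho\beta(P_y(R))|&\leqslant K_1\sqrt{o_y(I_0)/\eta}.
\end{aligned}\tag{2.9}$$

The first bound holds because $\|y\|_1\leqslant K_2\rho$. The other two are then immediate if $o_y(I_0)\geqslant1/6$. Otherwise, note that the left sides are unchanged by scaling $y$. We may thus assume that $\operatorname{av}_{I_0}|y-1|$ is below $1/6$ and arbitrarily close to $o_y(I_0)$. Then $\rho\geqslant\eta/2$ on the segment from $1$ to $y$, and the mean value theorem gives the second bound. The third follows from $\int\Gamma_R'=0$ and $\min\{1,x\}\leqslant\sqrt x$.

*All scales.* Write $f_{b,\ell}(t)=f(b+\ell t)$, and define

$$\mathcal N(y)(t)=\int_1^{1/(3R\sigma)}\!\!\int_{\mathbb R}\mathcal N_0(y_{b,\ell})\Big(\frac{t-b}\ell\Big)\frac{db}\ell\,\frac{d\ell}\ell.$$

Locality, differentiability and (i), with $K_2$ in place of $Q^p$, follow from (2.6). For real $e,f$,

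$$\langle E_ye,f\rangle=\iint B_{y_{b,\ell}}(e_{b,\ell},f_{b,\ell})\,db\,\frac{d\ell}\ell.\tag{2.10}$$

Homogeneity gives the identity in (ii), with $\gamma=\int B_{e_\ell}(e_\ell,1/e_\ell)\,d\ell/\ell$ and $e_\ell(t)=e^{-\sigma\ell t}$. By (2.8) and (2.9), the integrand has modulus at most $K_2\sigma\ell$. Hence $|\gamma|\leqslant K_2$.

If $B_{y_{b,\ell}}$ is replaced by $B_1$ in (2.10), we obtain the Fourier multiplier $\int m(\ell\omega)\,d\ell/\ell$. Here $m(\omega)=B_1(e^{i\omega\cdot},e^{-i\omega\cdot})$, with $B_1$ extended complex-bilinearly. By (2.8), (2.9) and the bounded variation of $\Psi$,

$$|m(\omega)|\leqslant K_2\min\{|\omega|,|\omega|^{-1}\}.$$

The multiplier is therefore bounded by $K_2$. By (2.9), (2.2) and Cauchy–Schwarz, the replacement changes the operator by at most $K_2\log N$ in norm. Thus $\|E_y\|\leqslant K_2\log N$.

*The imaginary part.* Let $\xi=\xi_1+i\xi_2$ be as in (iv), with $\xi_1,\xi_2$ real. By (2.7) and (2.10),

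$$\operatorname{Im}\langle E_y\xi,\xi\rangle=\iint\varpi(\mathbf X_1,\mathbf X_2)\,db\,\frac{d\ell}\ell,\qquad\mathbf X_j=(\rho_j,X_j)=\int(\xi_j)_{b,\ell}\Psi\,dt,$$

where $\varpi$ is evaluated at $P_{y_{b,\ell}}(R)$. For any $H^1$ curve $\Upsilon$, Plancherel's theorem gives

$$\int_0^\infty\!\!\int_{\mathbb R}\Big|\int f_{b,\ell}\Upsilon'\,dt\Big|^2db\,\frac{d\ell}\ell\leqslant C\|\Upsilon\|\,\|\Upsilon'\|\,\|f\|^2.\tag{2.11}$$

We have $|\Gamma(t)|\leqslant K_0/(1+|t|)$ and $|\Gamma'(t)|\leqslant K_0/(1+t^2)$. Hence $\|\Upsilon\|\|\Upsilon'\|$ is at most $K_0$ for $\Upsilon=\Gamma,\Gamma_R$, and at most $K_0/R^2$ for $\Upsilon=\Gamma-\Gamma_R$. We make three changes in the integrand.

- Drop the terms containing $\rho_1,\rho_2$. Since $|\rho_j|\leqslant3\eta\operatorname{av}_{b+\ell I_0}|\xi|$, estimates (2.9), (2.2) and (2.11) bound the error by $K_1\sqrt{\eta\log N}\,\|\xi\|^2$.
- Replace $\Gamma_R$ by $\Gamma$ in $X_1,X_2$. The error is at most $K_0R^{-1}\|\xi\|^2$.
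- Drop the term containing $\tau$. The error is at most $K_0\eta\|\xi\|^2$.

Choose first $R$ and then $1/\eta$ as fixed powers of $Q$ so that the total error is at most $\|\xi\|^2/Q$. This is possible because $\log N\leqslant Q$. It also fixes $p$ in (i)–(iii).

Both $\xi$ and $\Gamma'$ have only positive frequencies, so $\int\xi_{b,\ell}\Gamma'\,dt=0$. After the three changes we therefore have $X_2=iX_1$, and the integrand is a Gaussian average of $\mathcal L\varphi[X_1]$. By (2.1), it is at least $\max\{0,\mathcal H(X_1)\}$. This proves the alternative $0$ in (iv). For the other alternative, use $\mathcal H(X_1)$ when $\ell\geqslant Q/\omega_1$ and $0$ otherwise.

Write a coordinate of $\Gamma$ as $\int_0^\infty\psi(\omega)e^{i\omega t}d\omega$. The squared modulus of the corresponding coordinate of $X_1$, integrated over $b$, equals $\pi^2\int_0^\infty|\ell\omega\,\psi(\ell\omega)|^2|\hat\xi|^2d\omega$. With $\lambda_m=(1+im)/Q$, the densities are

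$$\psi_U=\omega e^{-\omega},\qquad\psi_Z=(Q-(Q-1)\omega)e^{-\omega},\qquad\psi_{u_m}=\frac{e^{-\lambda_m\omega}}Q\int_0^\omega re^{-(1-\lambda_m)r}dr.$$

Since $\lambda_m\to0$ uniformly as $q\to\infty$, we have $|x\psi_{u_m}(x)|\geqslant c$ for $Q\leqslant x\leqslant2Q$. For $\omega\in[\omega_1/Q,\omega_1]$, all scales $\ell\in[Q/\omega,2Q/\omega]$ lie in $[Q/\omega_1,1/(3R\sigma)]$. This gives the positive term in (iv). The negative part of $\mathcal H$ gives a multiplier of size at most

$$\frac{CQ^2}q\int_{Q\omega/\omega_1}^\infty x(1+x)^2e^{-2x}dx\leqslant CQ^{3/2}e^{-Q\omega/\omega_1},$$

as required. □

## 3. Construction of the monotone system

Put $\Phi(s)=\int s^a\,d\nu(a)$. We use the fractional derivative and its adjoint,

$$\mathcal Dx(t)=-\int_0^\infty\kappa(r)x'(t+r)\,dr,\qquad\mathcal D^*x(t)=\int_0^\infty\kappa(r)x'(t-r)\,dr.$$

Thus $\mathcal De^{-st}=\Phi(s)e^{-st}$ for $s>0$, and $\mathcal D$ has Fourier symbol $\Phi(-i\omega)$.

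**Construction 3.1.** The mapping $F_n:\mathbb R^n\to\mathbb R^n$.

**Step 0:** Set $N=Q^{2p+2}$ and $\varepsilon=Q^{1/20}/N$. Then $\varepsilon^2Q^{2p}\leqslant1/(QN)$.

**Step 1:** Let $h$ be continuous, equal to $1$ at $0$ and to $0$ at the other integers, and a linear combination of $1$ and $e^{-\sigma t}$ between consecutive integers. Put $h_j=h(\cdot-j)$.

**Step 2:** Let

$$\mathcal P=\{v\in\mathbb R^n:v_1\geqslant\dots\geqslant v_n\geqslant0,\ v_j\leqslant e^{-\sigma j}\text{ for all }j\}.$$

Extend $v\in\mathcal P$ by $v_j=e^{-\sigma j}$ for $j\leqslant0$ and $v_j=0$ for $j>n$. Put

$$x_v=e^{-N}e^{-\sigma t}+\sum_{j\in\mathbb Z}v_jh_j,\qquad y_v=\mathcal Dx_v.$$

**Step 3:** For $1\leqslant j\leqslant n$, define

$$G_j(v)=-\int\big(y_v-\varepsilon\mathcal N(y_v)\big)\mathcal D^*h_j\,dt+(2v_j-v_{j-1}-v_{j+1})+e^{-N/2}e^{-\sigma j}.$$

**Step 4:** Set

$$\mu=(1+e^{-N})(1-\varepsilon\gamma)\Phi(\sigma)^2\int e^{-\sigma t}h\,dt+2\cosh\sigma-2-e^{-N/2}.$$

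**Step 5:** Let $\Pi$ be the Euclidean projection onto $\mathcal P$. With absolute constants $M'\geqslant M\geqslant1$ chosen below, and a componentwise minimum, put

$$F_n(z)=\mu z+\min\{M'z,\ G(\Pi z)+M(z-\Pi z)\}.$$

**Remark 3.1.** The $h_j$ are nonnegative, and $\sum h_j=1$, $\int h=1$, $\sum e^{-\sigma j}h_j=e^{-\sigma t}$. For $\zeta\in\ell^2$ and $x=\sum\zeta_jh_j$,

$$\|x\|\leqslant\|\zeta\|,\qquad\|x'\|^2\leqslant C\Delta(\zeta),\qquad\|\mathcal Dx\|\leqslant C\|\zeta\|,\tag{3.1}$$

where $\Delta(\zeta)=\sum|\zeta_{j+1}-\zeta_j|^2$. For $v\in\mathcal P$ we have $\sigma e^{-N}\leqslant-e^{\sigma t}x_v'\leqslant C$. Hence $y_v$ is admissible for all $v$ in a neighborhood of $\mathcal P$. The function $\mathcal D^*h_j$ is bounded by $C$ and supported in $[j-1,\infty)$. It follows that $G$ is well defined and $C^1$ near $\mathcal P$, and that $F_n$ is Lipschitz.

**Remark 3.2.** Write $-\Phi(-i\omega)^2=\mathcal A(\omega)e^{i\alpha(\omega)}$, where $\mathcal A=|\Phi(-i\omega)|^2$ and $\alpha$ is odd.

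(1) On $(0,\infty)$, the function $\alpha$ takes values in $[\pi/20,\pi/5]$ and is nonincreasing. Indeed, $\tan|\arg\Phi(-i\omega)|$ is the mean of the increasing function $\tan(\pi a/2)$ under the weight $\omega^a\cos(\pi a/2)\,d\nu$, and this mean increases with $\omega$.

(2) Since $c\,\Phi(\omega)\leqslant|\Phi(-i\omega)|\leqslant\Phi(\omega)$, we have, for $\omega,\omega'>0$,

$$\mathcal A(\omega)\leqslant C\max\{(\omega/\omega')^{8/5},(\omega/\omega')^2\}\,\mathcal A(\omega').\tag{3.2}$$

Also $\mathcal A(\omega)\leqslant|\omega|+\omega^2$.

(3) Put

$$\Lambda(u)=e^{9u/5+u^2/N},\qquad\alpha_u=\pi(1/10-u/N).$$

Completing the square in the Gaussian integral gives

$$\Phi(e^{u+i\theta})^2=\Lambda(u+i\theta)\big(1+O(e^{-cN})\big)\qquad(-N/12\leqslant u\leqslant N/40,\ |\theta|\leqslant2).\tag{3.3}$$

The error is exponentially small because the center $9/10+u/N$ stays a fixed distance inside $[4/5,19/20]$. In this range, $\alpha(e^u)=\alpha_u+O(e^{-cN})$ and $\mathcal A(e^u)\sim\Lambda(u)$ as $q\to\infty$. In particular,

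$$\mu\sim\Lambda(-N/20)=e^{-7N/80}.$$

For a large absolute constant $C_*$, let $\Omega_0$ consist of all $\lambda$ such that $\operatorname{Re}\lambda\geqslant0$, $|\lambda|\leqslant C_*$, and both $\lambda$ and $\bar\lambda$ satisfy

$$\operatorname{Im}(e^{-i\alpha_u}\lambda)\leqslant\frac{C_*\Lambda(u)}N\times\begin{cases}1,&-N/15\leqslant u<-N/30,\\ Q^{-1/20},&-N/30\leqslant u\leqslant\log Q-1.\end{cases}\tag{3.4}$$

This set is compact and convex. The factor $Q^{-1/20}$ is the gain due to nonlinearity.

**Lemma 3.1.** *There are absolute constants $M,M'$ and $C_*\geqslant M'$ such that $W(F_n'(z))\subset\mu+\Omega_0$ almost everywhere, for every $n$.*

*Proof.* Let $J=G'(v)$ and $E=E_{y_v}$, where $v\in\mathcal P$. For $\zeta\in\mathbb C^n$, extended by zero, put $x=\sum\zeta_jh_j$ and $\xi=\mathcal Dx$. Let $\mathcal R$ be the unitary multiplier $e^{-i\alpha(\omega)}$, so that $-\mathcal D^*=\mathcal R\mathcal D$. Then

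$$\langle J\zeta,\zeta\rangle=\mathfrak a+\Delta(\zeta),\qquad\mathfrak a=\langle(I-\varepsilon E)\xi,\mathcal R\xi\rangle.$$

Testing $J\zeta$ against a second vector, and using (3.1) and $\mathcal A\leqslant|\omega|+\omega^2$, gives

$$\|J\zeta\|\leqslant C\big(\Delta(\zeta)^{1/2}+\varepsilon Q^p\|\xi\|\big)\leqslant C\|\zeta\|.\tag{3.5}$$

Almost everywhere, $\Pi'$ is an orthogonal projection and

$$H:=F_n'-\mu I=M'(I-D)+D\big(J\Pi'+M(I-\Pi')\big),$$

where $D$ is a diagonal matrix with entries $0$ or $1$. For a unit vector $f$, set $\zeta=\Pi'f$, $f_1=f-\zeta$ and $f_2=f-Df$. Expanding,

$$\langle Hf,f\rangle=\mathfrak a+\mathfrak b+\langle J\zeta,f_1-f_2\rangle-M\langle f_1,f_2\rangle,$$

where $\mathfrak b=\Delta(\zeta)+M\|f_1\|^2+M'\|f_2\|^2$.

Choose $M$, and then $M'$, large. By (3.5) and Young's inequality, the last two terms have total modulus at most $\mathfrak b/10+\varepsilon^2Q^{2p}\|\xi\|^2$. Since $\operatorname{Re}\mathfrak a\geqslant\|\xi\|^2/2$, we get $\operatorname{Re}\langle Hf,f\rangle\geqslant0$. Also $\|H\|\leqslant C$.

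Fix $u$ as in (3.4). Then $\alpha_u\in[\pi/20,\pi/6]$ and $\sin\alpha_u>1/10$, so

$$\operatorname{Im}(e^{-i\alpha_u}\langle Hf,f\rangle)\leqslant\operatorname{Im}(e^{-i\alpha_u}\mathfrak a)+\varepsilon^2Q^{2p}\|\xi\|^2.$$

Put $\delta(\omega)=\alpha(\omega)-\alpha_u$, and let $\xi_+$ be the positive-frequency part of $\xi$. We have $|\delta|\leqslant11\pi/30$ everywhere, and $\delta\leqslant-\pi/10$ for $\omega<0$. Hence both $\xi$ and $e^{i\alpha_u}\mathcal R\xi$ are within $C\|\delta\hat\xi\|$ of $\xi_+$. It follows that

$$\operatorname{Im}(e^{-i\alpha_u}\mathfrak a)\leqslant\int\sin\delta\,|\hat\xi|^2-\varepsilon\operatorname{Im}\langle E\xi_+,\xi_+\rangle+C\varepsilon Q^p\|\xi\|\,\|\delta\hat\xi\|.$$

The last term is at most $\frac14\int|\delta||\hat\xi|^2+C\varepsilon^2Q^{2p}\|\xi\|^2$. By Step 0,

$$\operatorname{Im}(e^{-i\alpha_u}\langle Hf,f\rangle)\leqslant\int\mathfrak s\,|\hat\xi|^2-\varepsilon\Big(\operatorname{Im}\langle E\xi_+,\xi_+\rangle+\frac{\|\xi_+\|^2}Q\Big),\tag{3.6}$$

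where $\mathfrak s=\sin\delta+|\delta|/4+1/N$. The expression in the last parentheses is nonnegative by Theorem 2.3(iv).

Let $\omega_1=e^{u+1}$. For $\omega<0$ or $\omega\geqslant\omega_1$, Remark 3.2 gives $\delta\leqslant-3/N$, and then $\mathfrak s\leqslant-|\delta|/2+1/N\leqslant0$. For $0<\omega<\omega_1$,

$$\mathfrak s(\omega)\leqslant\frac CN\big(1+\log(\omega_1/\omega)\big).\tag{3.7}$$

This follows from (3.3) when $\log\omega\geqslant-N/12$, and from $\log(\omega_1/\omega)\geqslant N/60$ otherwise.

Now $|\hat\xi|^2=\mathcal A|\hat x|^2$ and $\|x\|\leqslant1$. By (3.2) and (3.7), $\mathfrak s\mathcal A\leqslant C\Lambda(u)/N$. This proves the first case of (3.4).

In the second case, use the other alternative in Theorem 2.3(iv). On $[\omega_1/Q,\omega_1]$ it cancels $\mathfrak s$, because $C(1+\log Q)/N\leqslant c\varepsilon$. For $0<\omega<\omega_1/Q$, we have $\mathfrak s\mathcal A\leqslant C\Lambda(u)/(QN)$. The remaining term satisfies, by (3.2),

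$$\varepsilon Q^{3/2}e^{-Q\omega/\omega_1}\mathcal A(\omega)\leqslant C\varepsilon Q^{3/2-8/5}\Lambda(u)=CQ^{-1/20}\Lambda(u)/N.$$

Inserting these bounds in (3.6) proves the second case. □

**Lemma 3.2.** *Put $\lambda_*=\mu+M'$ and $S(z)=F_n(z)-\lambda_*z$.*

(i) *For $1\leqslant l\leqslant n$, on the set $\{z:z_j\leqslant0\text{ for all }j\geqslant l\}$, the vector $S(z)$ depends only on $z_1,\dots,z_l$, and $S_j(z)=0$ for $j>l$.*

(ii) *For fixed $q$, the vector $z^\circ=(e^{-\sigma j})_{j=1}^n$ satisfies $\|F_n(z^\circ)\|\to0$ as $n\to\infty$.*

*Proof.* (i) Setting the coordinates $j\geqslant l$ to zero maps $\mathcal P$ into itself and does not increase the distance to $z$. Hence $v=\Pi z$ has $v_j=0$ for $j\geqslant l$, and it depends only on $z_1,\dots,z_{l-1}$.

It follows that $y_v=e^{-N}\Phi(\sigma)e^{-\sigma t}$ for $t\geqslant l$. For $j>l$, Theorem 2.3(i) and Remark 3.1 give

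$$G_j(v)\geqslant\big(e^{-N/2}-C(1+\varepsilon Q^pN)\sigma^{-1}e^{-N}\big)e^{-\sigma j}>0.$$

The claim now follows from

$$S_j(z)=\min\{0,\ G_j(v)-Mv_j-(M'-M)z_j\}.$$

(ii) Apply the formula of Step 3 to the untruncated sequence $v_j=e^{-\sigma j}$, $j\in\mathbb Z$. Then $x_v=(1+e^{-N})e^{-\sigma t}$, and Theorem 2.3(ii) and Step 4 give exactly $-\mu e^{-\sigma j}$.

Truncation after $n$ changes the sequence by a vector whose $\ell^2$ norm tends to zero. All functions $y$ along the joining segment are admissible. By (3.1) and Theorem 2.3(iii), $\|G(z^\circ)+\mu z^\circ\|\to0$. Finally, $\Pi z^\circ=z^\circ$ and $M'z^\circ\geqslant-\mu z^\circ$, so $\|F_n(z^\circ)\|\leqslant\|G(z^\circ)+\mu z^\circ\|$. □

## 4. Complexity analysis

Define the enclosure

$$\Omega=\mu+\Omega_0+\{\lambda:|\lambda|\leqslant\mu/10\}.$$

It depends on $q$ but not on $n$. It lies in $\{\operatorname{Re}\lambda\geqslant9\mu/10\}$ and has absolutely bounded diameter. Its points still satisfy (3.4), because $\sin\alpha_u>1/10$.

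**Lemma 4.1.** *Let $1\leqslant w\leqslant2$ and $a\leqslant b$. If $f$ is positive and harmonic on $\{u+i\theta:a-2<u<b+2,\ |\theta|<w\}$, then*

$$f(a)\geqslant c\,e^{-\pi(b-a)/(2w)}f(b).$$

*Proof.* Harnack's inequality in the disc of radius $w$ about $b$ gives $f(b+i\theta)\geqslant cf(b)\cos(\pi\theta/2w)$. The maximum principle on $a-1<u<b$ then yields

$$f(u+i\theta)\geqslant cf(b)\cos\frac{\pi\theta}{2w}\cdot\frac{\sinh(\pi(u-a+1)/2w)}{\sinh(\pi(b-a+1)/2w)}.$$

Take $u=a$ and $\theta=0$. □

**Theorem 4.1.** *The enclosure $\Omega$ satisfies*

$$c\,\mu^{-1/2}\leqslant T(\Omega)\leqslant C\sigma^{-1}Q^{-1/3200}.$$

*Proof.* Since $[\mu,1]\subset\Omega$, we have $g_\Omega(0)\leqslant g_{[\mu,1]}(0)\leqslant C\sqrt\mu$. This is the lower bound.

For the upper bound, we show that the entire function $-\Lambda$ maps two rectangles into the complement of $\Omega$. By symmetry, it suffices to consider $u-i\theta$ with $\theta\geqslant0$. Direct calculation gives

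$$\operatorname{Im}\big(-e^{-i\alpha_{u'}}\Lambda(u-i\theta)\big)=\Lambda(u)e^{-\theta^2/N}\sin\Theta,$$

where

$$\Theta=\frac{\pi(u'-u)}N+\Big(\frac95+\frac{2u}N\Big)\Big(\frac\pi2-\theta\Big).$$

In both cases below, $\Theta\leqslant19\pi/20$ and $1.6\leqslant9/5+2u/N\leqslant1.9$.

(1) Let $-N/20-2<u<-N/40+2$ and $\theta<\pi/2-C_1/N$. With $u'=u$, we have $\Theta\geqslant C_1/N$. For a large absolute constant $C_1$, inequality (3.4) fails at $u'$.

(2) Put $s=\frac1{40}\log Q$. Let $-N/40-2<u<2$ and $\theta<\pi/2+s/N$. With $u'=u+s$, we have $\Theta\geqslant s/N$ and $Q^{-1/20}\Lambda(u')\leqslant\Lambda(u)$. Since $s\to\infty$, the second case of (3.4) fails at $u'$ for large $q$.

Thus $g_\Omega(-\Lambda(\cdot))$ is positive and harmonic on both rectangles. Its value at $0$ is $g_\Omega(-1)\geqslant c$, since $\Omega$ lies in a fixed half-disc. Applying Lemma 4.1 twice gives

$$g_\Omega\big(-\Lambda(-N/20)\big)\geqslant c\exp\Big(-\frac{N/40}{1+2s/(\pi N)}-\frac{N/40}{1-2C_1/(\pi N)}\Big)\geqslant c\,\sigma e^{s/80}.$$

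Finally, $\Lambda(-N/20)\sim\mu$. Harnack's inequality in $\{\operatorname{Re}\lambda<9\mu/10\}$ therefore gives $g_\Omega(0)\geqslant c\,\sigma Q^{1/3200}$. □

A *method with $k$ evaluations* queries $F$ at $k$ points and then returns $z^k$. Each query, and the output, may be any measurable function of earlier answers and internal randomness. The method may know $\Omega$, $k$ and $d$. By translation, we take the reference starting point to be $z^0=0$.

**Theorem 4.2.** *There are an absolute constant $c_0>0$ and a sequence of enclosures $\Omega$, with $T=T(\Omega)\to\infty$, that have the following property. Let $k\geqslant0$, and let $d$ be sufficiently large in terms of $\Omega$ and $k$. For every method with $k$ evaluations in $\mathbb R^d$, there is a $C^\infty$ mapping $F\in\mathcal F(\Omega)$, with zero $z^*\ne z^0$, such that*

$$\|z^k-z^*\|\geqslant\frac12\exp\Big(-\frac k{T(\log T)^{c_0}}\Big)\|z^0-z^*\|$$

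*with probability at least $1/2$.*

*Proof.* Use the enclosures above, with $q\to\infty$. By Theorem 4.1, $T\to\infty$ and $\log T\leqslant N=Q^{2p+2}$. Hence, for some absolute $c_0>0$ and all large $q$,

$$1/\sigma\geqslant T(\log T)^{c_0}.$$

It suffices to prove the error bound with the factor $\frac12e^{-\sigma k}$.

*Smoothing.* Let $n>k$ and $\iota>0$. Let $\tilde S$ be the convolution of $S$ with a smooth probability density supported in $[\iota,2\iota]^n$, and put $\tilde F=\lambda_*I+\tilde S$. By convexity, its Jacobians have numerical ranges in $\mu+\Omega_0$. Lemma 3.2(i) holds for $\tilde S$ with $z_j\leqslant\iota$ in place of $z_j\leqslant0$.

Let $\tilde z$ be the zero of $\tilde F$. Strong monotonicity gives

$$\|\tilde z-z^\circ\|\leqslant\big(\|F_n(z^\circ)\|+C\iota\sqrt n\big)/\mu.$$

By Lemma 3.2(ii), we can take $n$ large and then $\iota$ small so that $\tilde z\ne0$ and

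$$\sum_{j>k}(\tilde z_j-\iota)_+^2\geqslant\tfrac14e^{-2\sigma k}\|\tilde z\|^2.\tag{4.1}$$

*Embedding.* Choose $L_0$ with $\|\tilde S(z)\|\leqslant L_0(1+\|z\|)$. Since $\int^\infty dr/(1+r)$ diverges, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2\|\tilde z\|]$, vanishes beyond some $r_1$, and satisfies $L_0(1+r)|\chi'(r)|\leqslant\mu/10$.

For $V\in\mathbb R^{d\times n}$ with orthonormal columns $V_1,\dots,V_n$, define

$$F_V(z)=\lambda_*z+\chi(\|z\|)\,V\tilde S(V^Tz).$$

Its Jacobian is a convex combination of $\lambda_*I$ and $V\tilde F'V^T+\lambda_*(I-VV^T)$, plus a matrix of norm at most $\mu/10$. Since $\lambda_*\in\mu+\Omega_0$, we have $F_V\in\mathcal F(\Omega)$. The mapping is smooth, and its zero is $z^*=V\tilde z$.

*Hiding the coordinates.* Choose $V$ uniformly at random. Simulate the method by answering its $l$th query with the formula for $F_V$ in which $V_{l+1},\dots,V_n$ are replaced by zero. Denote the queries by $x^1,\dots,x^k$ and the output by $x^{k+1}$.

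The point $x^l$ depends only on $V_1,\dots,V_{l-1}$ and the internal randomness. Conditionally on these, each $V_j$ with $j\geqslant l$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality,

$$\Pr\big(\|x^l\|\leqslant r_1,\ V_j^Tx^l>\iota\big)\leqslant\frac{r_1^2}{\iota^2(d-n)}.$$

There are at most $n^2$ such events. For large $d$, none of them occurs with probability at least $1/2$.

In that case every simulated answer is the true answer. If $\|x^l\|>r_1$, both equal $\lambda_*x^l$. Otherwise they agree by Lemma 3.2(i) for $\tilde S$. Thus $z^k=x^{k+1}$.

If $\|z^k\|>r_1$, the error is at least $\|z^*\|$. If not, then $V_j^Tz^k\leqslant\iota$ for all $j>k$, and (4.1) gives

$$\|z^k-z^*\|\geqslant\tfrac12e^{-\sigma k}\|z^*\|.$$

Averaging over $V$ yields one fixed $V$ for which this holds with probability at least $1/2$ over the internal randomness. □

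**Remark 4.1.** For these enclosures and every $0<\epsilon<1/2$, relative error $\epsilon$ is reached on affine equations with $\lceil T\log(3/\epsilon)\rceil$ evaluations. Guaranteeing it on all of $\mathcal F(\Omega)$, in every dimension and with probability greater than $1/2$, requires at least $T(\log T)^{c_0}\log(1/(2\epsilon))$ evaluations. This is consistent with local results such as those in [13], because the hard mapping and its dimension depend on the number of evaluations.

## 5. Conclusions

The Green function of a numerical range enclosure does not determine the dimension-free complexity of monotone equations up to a universal constant. For suitable enclosures, smooth nonlinear equations are harder than linear ones by at least a factor of order $(\log T)^{c_0}$. No choice of spectral step, search direction, line search, projection or randomization can remove this loss on the whole class.

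The exponent obtained here is very small, and the enclosures are extremely ill-conditioned, so we give no numerical experiments. We have not determined the largest possible gap. Nor have we decided whether an unbounded gap occurs within the narrower class of modulus equations arising from the HLCP.

## References

1. F. Mezzadri, E. Galligani, Modulus-based matrix splitting methods for horizontal linear complementarity problems, *Numer. Algor.*, **83** (2020), 201–219.
2. T. Lin, H. Zhang, C. Xie, A modulus-based modified multivariate spectral gradient projection method for solving the horizontal linear complementarity problem, *AIMS Math.*, **10** (2025), 3251–3268.
3. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Springer, 1998, 355–369.
4. L. Zhang, W. J. Zhou, Spectral gradient projection method for solving nonlinear monotone equations, *J. Comput. Appl. Math.*, **196** (2006), 478–484.
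5. Z. S. Yu, L. Li, Y. Yuan, A modified multivariate spectral gradient algorithm for solving absolute value equations, *Appl. Math. Lett.*, **121** (2021), 107461.
6. H. Wang, Y. Xia, A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations, arXiv:2608.24346, 2026.
7. B. Beckermann, Image numérique, GMRES et polynômes de Faber, *C. R. Math. Acad. Sci. Paris*, **340** (2005), 855–860.
8. H. Shugart, J. M. Altschuler, Min-max optimization is strictly easier than variational inequalities, arXiv:2511.03052, 2025.
9. C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, J. Urschel, A new angle on matrix-vector complexity, arXiv:2611.31955, 2026.
10. Y. Drori, A. Taylor, On the oracle complexity of smooth strongly convex minimization, *J. Complexity*, **68** (2022), 101590.
11. A. Taylor, Y. Drori, An optimal gradient method for smooth strongly convex minimization, *Math. Program.*, **199** (2023), 557–594.
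12. P. Tseng, On linear convergence of iterative methods for the variational inequality problem, *J. Comput. Appl. Math.*, **60** (1995), 237–252.
13. W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, Accelerating smooth games by manipulating spectral shapes, In: *Proceedings of AISTATS*, 2020.
14. J. Lee, E. K. Ryu, C. Yun, Nesterov acceleration with operator decomposition, arXiv:2604.11105, 2026.
15. H. W. Bode, *Network analysis and feedback amplifier design*, Van Nostrand, 1945.
16. A. S. Nemirovsky, D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, 1983.
17. B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, In: *Advances in Neural Information Processing Systems*, **29** (2016).
18. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71–120.
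19. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.*, **17** (1992), 691–714.
20. R. A. Fefferman, C. E. Kenig, J. Pipher, The theory of weights and the Dirichlet problem for elliptic equations, *Ann. of Math.*, **134** (1991), 65–124.
21. E. M. Stein, *Harmonic analysis: real-variable methods, orthogonality, and oscillatory integrals*, Princeton University Press, 1993.
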